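# Stability Is Harder to Learn than Welfare in Low-Rank Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider that allocates scarce items while learning from ratings is judged by its social welfare regret and by its instability, the surplus that users forgo at the posted prices. Existing analyses give the same bound for both. We show that under low-rank preferences the two have different minimax rates. Consider $n$ users who each demand up to $d$ of $n$ unit-capacity items, and a reward matrix of any fixed rank $R\ge2$. Up to logarithmic factors, the best regret over $T$ rounds is $n\sqrt T$. The best instability among policies with sublinear regret is
$$n\sqrt T\cdot\min\{d^{1/2},(n/d)^{1/4}\}.$$
This rate is not monotone in the demand. It peaks at $n^{7/6}\sqrt T$ when $d=n^{1/3}$, whereas the previous upper bound was $n^{3/2}\sqrt T$. For $d\le n^{1/5}$ we also determine the whole trade-off between the two objectives. The results need no incoherence, conditioning or gap assumptions.

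## 1 INTRODUCTION

Many platforms sell goods that serve one customer at a time, such as an advertising slot or a freelancer's working day, to customers who each want several. The platform learns who likes what from noisy ratings. It should put the goods in the right hands, and it should post prices at which nobody would rather buy something else.

Erginbas, Phade and Ramchandran (2023) formalized these aims as *social welfare regret* and *instability*, and studied them for low-rank reward matrices. Each of their main theorems gives one bound for both quantities. For $n$ users, $n$ items, unknown features and no rejections, it is $\widetilde{\mathcal O}(n^{3/2}\sqrt{RT})$. We ask whether the two quantities really are equally hard to control. We find that collaborative filtering can help allocation polynomially more than it helps pricing, and we compute the gap.

**Main Challenges:** The obstacle to stability is a niche of about $n/d$ users who value about $d$ items slightly more than others do, by an amount $s$. The niche adds only one to the rank. Overlooking it costs about $ds$ in welfare per round, because each item is sold once. It costs about $ns$ in instability, because each of its users wants all of its items. Raising every price by $s$ also costs $ns$.

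To avoid this cost, the provider must find the niche items. In $T$ rounds, each item can be evaluated to precision $s$ by $Q=s^2T$ users. One of them is likely to be a niche user if $Q\ge d$. Otherwise the provider discovers about $Q$ niche users, each of whom can inspect $dQ$ items, and this suffices if $dQ^2\ge n$. The threshold is therefore
$$\Gamma:=\min\{d,\sqrt{n/d}\}.$$

The harder task is to show that no low-rank market is worse. The pairs that can be explored cheaply form an irregular graph. Least squares controls only the average error on this graph, while both objectives depend on rare large errors.

**Sieved Estimation with Marked-up Prices (SEMP):** Our policy fits a low-rank matrix and then sieves out its errors. Low rank forces a dichotomy: the errors either lie in a small set with a short description, or involve few users and few items. In the second case, users with spare demand search for the affected items. A uniform price markup absorbs the smaller errors that remain.

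**Our Contributions**

- For each $1\le\lambda\le\sqrt\Gamma$ and fixed rank, SEMP has regret $\widetilde{\mathcal O}(\lambda n\sqrt T)$ and instability $\widetilde{\mathcal O}(\Gamma n\sqrt T/\lambda)$.
- Already at rank two and for $T\ge\Gamma$, every policy with regret at most $nT/40$ has instability $\Omega(n\sqrt{\Gamma T})$. This determines the optimal instability for every $d$ and separates it from the optimal regret.
- For $d\le n^{1/5}$, the whole curve traced by $\lambda$ is optimal. A policy with optimal regret must then pay a further factor $\sqrt d$ in instability.

The upper bounds concern markets with fixed demands and capacities. They are information-theoretic, since SEMP uses exhaustive search.

### 1.1 Related Work

**Learning Stable Outcomes:** The closest work is Erginbas et al. (2023), whose model and objectives we use. It extends a regret bound of the same order from Erginbas et al. (2022). For one-to-one markets, Jagadeesan et al. (2021) obtain instability $\widetilde{\mathcal O}(n^{3/2}\sqrt T)$ without structure and $\widetilde{\mathcal O}(Rn\sqrt T)$ with known features. These analyses bound instability by the same sum of confidence widths that bounds regret.

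**Low-Rank and Combinatorial Bandits:** Ignoring the rank gives regret $\widetilde{\mathcal O}(n^{3/2}\sqrt T)$ in our market (Kveton et al., 2015). Without capacities, Jain and Pal (2022) obtain $T^{2/3}$ regret at general rank and $\sqrt T$ regret at rank one. Baby and Pal (2024) give gap-dependent bounds under a separability assumption. Tang et al. (2026) apply nuclear-norm estimation to matching markets. These works do not study the instability of posted prices.

**Techniques:** Completing only part of a matrix appears in Hazan et al. (2022) and Kelner et al. (2023). Our containers adapt the idea of Kleitman and Winston (1982). They are built from barycentric spanners (Awerbuch and Kleinberg, 2008) by an exchangeability argument in the style of Clarkson (1995) and Cohen et al. (2015). We also use expander decomposition (Kannan et al., 2004), error bounds proportional to suboptimality (Agarwal et al., 2014), and the rule of Lepski (1991). Our hard instance is a planted submatrix (Butucea and Ingster, 2013), here observed adaptively under market constraints.

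## 2 PROBLEM SETTING

We write $\langle A,B\rangle=\sum_{u,i}A_{ui}B_{ui}$. Absolute values, positive parts and the addition of scalars act entrywise. There are $n\ge2$ users and $n$ items. In each round, an item can go to one user, and a user can receive up to $d\in\{1,\dots,n\}$ items. The allocations are the integer points of
$$\mathcal P=\{X\in\mathbb R_+^{n\times n}:X\mathbb 1\le d\mathbb 1,\ X^{\mathrm T}\mathbb 1\le\mathbb 1\}.$$
By total unimodularity, every point of $\mathcal P$ is the mean of a random allocation. The unknown mean reward matrix is $\Theta^*\in[0,1]^{n\times n}$.

### 2.1 Optimal and Stable Allocations

Let $\mathrm{OPT}(\Theta)=\max_{X\in\mathcal P}\langle X,\Theta\rangle$ and $\mathrm{gap}(X)=\mathrm{OPT}(\Theta^*)-\langle X,\Theta^*\rangle$. At prices $p\ge0$, the best surplus available to user $u$ is
$$\psi_u(p;\Theta)=\max_{|S|\le d}\sum_{i\in S}(\Theta_{ui}-p_i).$$

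**Definition 1.** The instability of an allocation $X$ with prices $p$ is
$$\mathcal S(X,p)=\sum_u\Big[\psi_u(p;\Theta^*)-\sum_iX_{ui}(\Theta^*_{ui}-p_i)\Big].$$

The dual function $g(p;\Theta)=\sum_ip_i+\sum_u\psi_u(p;\Theta)$ has minimum $\mathrm{OPT}(\Theta)$ over $p\ge0$. Since each item is sold at most once,
$$\mathcal S(X,p)\le g(p;\Theta^*)-\mathrm{OPT}(\Theta^*)+\mathrm{gap}(X).\tag{1}$$

### 2.2 Problem Formulation

In round $t$, a possibly randomized policy chooses an allocation $X_t$ and prices $p_t$. It then observes a random reward for each allocated pair. This is the model of Erginbas et al. (2023) without rejections.

**Definition 2.** The worst-case regret and instability of a policy are
$$\mathsf W=\sup\mathbb E\sum_{t\le T}\mathrm{gap}(X_t),\qquad \mathsf I=\sup\mathbb E\sum_{t\le T}\mathcal S(X_t,p_t),$$
where the suprema range over the instances satisfying Assumptions 1 and 2 below.

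A provider that sells nothing at prohibitive prices has $\mathsf I=0$. Any lower bound on $\mathsf I$ must therefore restrict $\mathsf W$.

## 3 METHODOLOGY

**Assumption 1.** All rewards are independent. Those of the pair $(u,i)$ are identically distributed and 1-sub-Gaussian with mean $\Theta^*_{ui}$.

**Assumption 2.** $\Theta^*_{ui}=\langle f_u,\phi_i\rangle$ for unknown vectors $f_u,\phi_i\in\mathbb R^R$ of Euclidean norm at most one.

Throughout, $K=8R^2+2$ and $L=\lceil C_0R\log(2nRT)\rceil$, where $C_0$ is a sufficiently large absolute constant. We do not optimize the powers of $L$. The phrase *with high probability* (w.h.p.) allows a failure probability of $e^{-L/8}$ times a fixed polynomial in $n$, $T$ and $L$.

### 3.1 Sieving the Errors of a Low-Rank Fit

We view a set $G$ of user–item pairs as a bipartite graph. It is a *pattern of width* $k\le n$ if the edges at each user and item are divided among *copies* of that user or item, with at most $k$ edges per copy and at most $2n$ copies per side. A *probe* is a set of edges with at most one edge at each copy. An *$s$-table* is a fixed array $y$ with $|y_e-\Theta^*_e|\le s/2$ for all $e\in G$.

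**Lemma 1 (Sieve).** Let $G$ be a pattern of width $k$, and let $y$ be an $s$-table with $s\ge1/T$. Let $L^{16}\le Q<k$ and $0<\gamma\le1$. There is a randomized procedure that w.h.p. returns a matrix $\widetilde\Theta$ and a set $\widetilde G\subseteq G$ with $|G\setminus\widetilde G|\le17nk/L^2$, such that the error set
$$H=\{e\in\widetilde G:|\widetilde\Theta_e-\Theta^*_e|>Ks\}$$

1. touches at most $L^{14}n/Q$ items;
2. touches at most $L^{14}n/Q$ users;
3. has at most $L^{14}n/(\gamma Q)$ edges.

The procedure reads $y$ on at most $L^2Q$ probes and at most $L$ *bulk sets*. A bulk set has at most $Q$ edges at each item copy, and at most $L^5(1+\gamma D)$ edges at each user or user copy of degree $D$.

Part 1 controls welfare. Parts 2 and 3 control instability and give the two branches of $\Gamma$.

### 3.2 Sieved Estimation with Marked-up Prices (SEMP)

Fix $\lambda\in[1,\sqrt\Gamma]$ and put $\omega=\Gamma/\lambda^2\ge1$. Let $\|Z\|_{(d)}$ be the norm that sums, over all rows, the $d$ largest entries of $|Z|$ in the row.

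**Definition 3.** A matrix $\widehat\Theta\in[0,1]^{n\times n}$ is *$\epsilon$-accurate* if

- (a) $\langle X,|\widehat\Theta-\Theta^*|\rangle\le n\epsilon/4$ for every $X\in\mathcal P$ with $\mathrm{gap}(X)\le n\epsilon$;
- (b) $\|(\Theta^*-\widehat\Theta-\omega\epsilon)_+\|_{(d)}\le\omega n\epsilon$.

The all-ones matrix is 4-accurate. Write $\widehat{\mathrm{gap}}(X)=\mathrm{OPT}(\widehat\Theta)-\langle X,\widehat\Theta\rangle$.

> **Algorithm 1: SEMP** (stopped after $T$ rounds)
>
> Start with $\epsilon=4$ and $\widehat\Theta\equiv1$. Always post the prices $p=\bar p+\omega\epsilon$, where $\bar p$ minimizes $g(\cdot\,;\widehat\Theta)$. While $\epsilon\ge L^6/T$, run the following *phase*.
>
> 1. Let $\mathcal D=\{X\in\mathcal P:\widehat{\mathrm{gap}}(X)\le n\epsilon\}$, and let $F$ be the set of all pairs.
> 2. While $F\ne\emptyset$, run a *pass* (specified in Appendix C.3):
>    - Maximize $\sum_{e\in F}\log X_e$ over $\mathcal D$, and select a large class of pairs with similar weights.
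>    - Sieve this class at several precisions, reading the tables by playing allocations.
>    - Compute new estimates for the surviving pairs and remove them from $F$.
> 3. Replace $\widehat\Theta$ by the new estimates and halve $\epsilon$.
>
> After the last phase, play an optimal allocation for $\widehat\Theta$.

**Lemma 2.** Suppose a phase starts from an $\epsilon$-accurate matrix. Then w.h.p. it lasts at most $L^{40}\lambda^2/\epsilon^2$ rounds and returns an $\epsilon/2$-accurate matrix. In each of its rounds, the conditional mean $X$ of the allocation satisfies $\mathrm{gap}(X)\le13n\epsilon$.

**Theorem 1.** Under Assumptions 1 and 2, for every $d$, $T$ and $\lambda\in[1,\sqrt\Gamma]$, SEMP satisfies
$$\mathsf W\le L^{21}\lambda\,n\sqrt T,\qquad\mathsf I\le L^{21}\frac{\Gamma}{\lambda}\,n\sqrt T.$$

Since $\Gamma\le n^{1/3}$, the choice $\lambda=\sqrt\Gamma$ bounds both quantities by $\widetilde{\mathcal O}(n^{7/6}\sqrt T)$ at fixed rank, whatever the demand.

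## 4 LOWER BOUNDS AND OPTIMAL RATES

**Theorem 2.** Let $R\ge2$. Every policy has $\mathsf W\ge n\sqrt T/30$. If $\mathsf W=\lambda n\sqrt T\le nT/40$, then
$$\mathsf I\ge c\,n\sqrt T\,\min\Big\{\sqrt T,\ \Big(\frac nd\Big)^{1/4},\ \max\Big(\sqrt d,\frac d\lambda\Big)\Big\}$$
for an absolute constant $c>0$. The bounds hold with unit-variance Gaussian rewards.

**Corollary 1.** Fix $R\ge2$ and suppose $T\ge L^{43}\sqrt n$.

1. The least possible regret is $\widetilde\Theta(n\sqrt T)$.
2. The least instability among policies with $\mathsf W\le nT/40$, and also the least value of $\max(\mathsf W,\mathsf I)$, is
$$\begin{cases}\widetilde\Theta(n\sqrt{dT})&\text{if }1\le d\le n^{1/3},\\ \widetilde\Theta(n^{5/4}d^{-1/4}\sqrt T)&\text{if }n^{1/3}\le d\le n.\end{cases}$$
3. If $d\le n^{1/5}$ and $1\le\lambda\le\sqrt d$, the least instability compatible with regret $\widetilde{\mathcal O}(\lambda n\sqrt T)$ is $\widetilde\Theta(dn\sqrt T/\lambda)$.

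*Proof.* The condition on $T$ makes the regret in Theorem 1 at most $nT/40$. It also makes the term $\sqrt T$ in the minimum of Theorem 2 redundant. Take $\lambda=1$ for part 1 and $\lambda=\sqrt\Gamma$ for part 2. For part 3, note that $d\le n^{1/5}$ gives $\Gamma=d\le(n/d)^{1/4}$. ∎

## 5 CONCLUSION

In a low-rank market with unit capacities, stability is harder to learn than welfare by a factor of $\min\{d^{1/2},(n/d)^{1/4}\}$. Higher demand lets a small group of users account for much of the instability, but it also lets those users search faster. The two effects balance at $d=n^{1/3}$.

For $d>n^{1/5}$ we have determined the optimum of each objective, but not the full trade-off between them. Efficient algorithms, the best dependence on the rank, and general capacities are also outside our results.

# Supplementary Materials

## A STANDARD FACTS

**(F1) Chernoff bounds.** Let $Z$ be a sum of independent Bernoulli variables and let $x\ge0$. Each of the events $Z\ge2\mathbb EZ+x$ and $Z\le\mathbb EZ/2-x$ has probability at most $e^{-x}$. Also $\mathbb P(Z=0)\le e^{-\mathbb EZ}$. We take $x=L$ unless stated otherwise.

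**(F2) König's theorem.** A bipartite graph of maximum degree $D$ is a union of $D$ matchings.

**(F3) Spanners.** For a finite family $Y$ in $\mathbb R^r$, let $\mathrm{hull}(Y)$ consist of the linear combinations of at most $r$ members with coefficients in $[-1,1]$. Some subfamily of at most $r$ members, called a *spanner*, has all of $Y$ in its hull. To obtain one, choose from $Y$ a maximum-volume basis of its span and apply Cramer's rule.

**(F4) Flows** (Gale, 1957). Signed vertex supplies summing to zero can be routed in an undirected capacitated graph if the net supply of every vertex set is at most the capacity of its cut.

**(F5) Change of measure.** With unit-variance Gaussian rewards, the laws of the history under $\Theta$ and $\Theta'$ have divergence
$$\tfrac12\sum_e\mathbb E_\Theta[N_e](\Theta_e-\Theta'_e)^2,$$
where $N_e$ counts the allocations of $e$. This is the chain rule (cf. Lattimore and Szepesvári, 2020, Lemma 15.1). We also use the joint convexity of $\mathrm{KL}$ and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Finally, for $0\le f\le1$,
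$$\mathbb E_1f\le2\mathbb E_0f+2\,\mathrm{KL}(\mathbb P_0\|\mathbb P_1).\tag{2}$$
This follows from the triangle inequality in $L^2$ and the bound $\int(\sqrt{d\mathbb P_1}-\sqrt{d\mathbb P_0})^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$.

## B PROOFS FOR THE SIEVE

In this section, vertices are copies, and all conclusions drawn from (F1) hold w.h.p. Put $q=Q/k$. A *sample* contains each edge of $G$ independently with probability $q$, independently of all other randomness. Its degrees are at most $3Q$, so by (F2) it can be read with $3Q$ probes.

### B.1 Fitting and Trimming

Let $\Lambda_0=(2RT)^{-1}\mathbb Z\cap[-1,1]$. Let $\mathcal L$ be the set of products $AB^{\mathrm T}$ with $A,B\in\Lambda_0^{n\times R}$, so that $|\mathcal L|\le e^{nL}$. Rounding the true features gives $\Theta^\circ\in\mathcal L$ within $1/(2T)$ of $\Theta^*$ entrywise. Hence $|\Theta^\circ_e-y_e|\le s$ on $G$.

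Read a sample, and choose any $\widetilde\Theta\in\mathcal L$ that is within $s$ of $y$ on it. Put $r=2R$. Call an edge

- *dirty* if $|\widetilde\Theta_e-y_e|>s$;
- *bad* if $|\widetilde\Theta_e-y_e|>(2r^2+1)s$.

Reading an edge reveals its status. Bad edges are dirty. Every edge with $|\widetilde\Theta_e-\Theta^*_e|>Ks$ is bad, so it suffices to prove Lemma 1 for the bad edges.

A matrix that differs from $y$ by more than $s$ on more than $2nL/q$ edges fits the sample with probability at most $e^{-2nL}$. By a union bound over $\mathcal L$, there are at most $2nL/q$ dirty edges.

Read a second sample, which contains at most $5nL$ dirty edges. Delete each vertex that meets more than $L^4$ of them. This deletes at most $10n/L^3$ vertices, and by (F1),
$$\text{every remaining vertex has at most }4L^4/q\text{ dirty edges.}\tag{3}$$

### B.2 Construction of Containers

Call the two sides $\mathcal U$ and $\mathcal V$, in either order, and write $e=(u_e,v_e)$. The matrix $\Delta=\Theta^\circ-\widetilde\Theta$ has entries $\Delta_{uv}=\langle\xi_u,\zeta_v\rangle$ with $\zeta_v\in\Lambda:=\Lambda_0^r$. An edge that is not dirty has $|\Delta_e|\le2s$. A bad edge has $|\Delta_e|>2r^2s$.

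**Lemma 3.** For every subgraph $G'$ and integer $m\ge1$, there is a family $\mathcal C$ of at most $e^{mL}$ subsets of $G'$, each of size at most $L^2n^2/m$. It depends only on $G'$ and $m$, and has the following property.

Let $H'\subseteq G'$ consist of at most $h$ bad edges. Call $u\in\mathcal U$ *contaminated* if $(u,v_e)$ is a dirty edge of $G'$ for more than $h/(32m)$ edges $e\in H'$. Then some $C\in\mathcal C$ contains all but $h/16$ of the edges $e\in H'$ for which $u_e$ is uncontaminated.

*Proof.* A *sketch* is a list of $m$ entries, each either blank or a pair $(v_t,z_t)\in\mathcal V\times\Lambda$. There are at most $(1+2n|\Lambda|)^m\le e^{mL}$ sketches. Given a sketch, define
$$\begin{aligned}
Y_u&=\mathrm{hull}\{z_t:(u,v_t)\in G'\},\\
O_v(z)&=\{(u,v)\in G':z\notin Y_u\},\\
\Lambda_v&=\{z\in\Lambda:|O_v(z)|\le64rn/m\}.
\end{aligned}$$
Fix a spanner $B_v$ of each $\Lambda_v$. The container of the sketch is $C=\bigcup_v\bigcup_{z\in B_v}O_v(z)$. Its size is at most $128r^2n^2/m\le L^2n^2/m$.

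Draw $e_0,\dots,e_m$ independently. Each equals any given edge of $H'$ with probability $1/h$, and is blank otherwise. Form the sketch with $v_t=v_{e_t}$ and $z_t=\zeta_{v_t}$ for $t\ge1$. Suppose $e_0=(u,v)$ is not blank, and that

- (i) none of $(u,v_1),\dots,(u,v_m)$ is a dirty edge of $G'$;
- (ii) $\zeta_v\in\Lambda_v$.

We claim that $e_0\in C$. Otherwise every $z\in B_v$ lies in $Y_u$, so (i) gives $|\langle\xi_u,z\rangle|\le2rs$. Then (ii) gives $|\Delta_{uv}|\le2r^2s$, which is impossible for a bad edge.

By a union bound, the probability that $u$ is uncontaminated and (i) fails is at most $1/32$.

For (ii), fix $u'\in\mathcal U$ and consider the indices $t\in\{0,\dots,m\}$ with $(u',v_{e_t})\in G'$. By (F3), at most $r$ of them have $\zeta_{v_{e_t}}$ outside the hull of the vectors of the other such indices. By exchangeability, index 0 is one of these with probability at most $r/(m+1)$. Summing over $u'$ gives $\mathbb E|O_v(\zeta_v)|\le2nr/m$, where a blank $e_0$ counts as zero. By Markov's inequality, (ii) fails with probability at most $1/32$.

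The expected number of edges $e\in H'\setminus C$ with $u_e$ uncontaminated is therefore at most $h/16$. Some sketch attains this bound. ∎

### B.3 Proof of Lemma 1

Set $m=\lceil L^5n/k\rceil\le2L^5n/k$. We run stages $j=0,1,\dots$ with parameters
$$h=2nk/2^j,\qquad q'=\frac{mL^2}{qh},\qquad\tau=\frac{L^3kqh}{n},$$
for as long as $q'\le1$. There are at most $L$ stages. In each of them,
$$qh\ge mL^2,\qquad\tau\ge L^{10},\qquad q'\tau\le2L^{10}.$$

A stage deletes some edges and *flags* some vertices of $\mathcal U$. Flags are defined for all vertices, but they are evaluated only when needed. Let $H_j$ be the set of bad edges that remain at the start of stage $j$ and whose $\mathcal U$-end is unflagged. We maintain $|H_j|\le h$, which holds for $j=0$.

**Step 1: Delete crowded vertices.** Let $\nu(w,Z)$ count the edges of $Z$ that have an end adjacent to $w$ in $G$. Intersect $H_j$ with a fresh sample to obtain $Z_1$, so that $|Z_1|\le3qh$. Delete every $w$ with $\nu(w,Z_1)>\tau$. Since $\sum_w\nu(w,Z_1)\le2k|Z_1|$, at most $6n/L^3$ vertices are deleted.

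Let $G'$ be the remaining graph and $H'=H_j\cap G'$. By (F1), each remaining $w$ has $q\,\nu(w,H_j)\le4\tau$. Hence every later sample $S$ satisfies
$$\nu(w,H'\cap S)\le9\tau.\tag{4}$$

**Step 2: Define flags.** Intersect $H'$ with a fresh sample to obtain $Z_2$. For each $e\in Z_2$ and each edge of $G'$ at $v_e$, toss an independent coin that puts the latter edge in a *test set* $\mathcal T_j$ with probability $q'$. Flag $u\in\mathcal U$ if it has a dirty edge in $\mathcal T_j$. We record three properties.

- *Every contaminated vertex is flagged.* It has more than $h/(32m)$ independent chances, each of probability $qq'$, and $qq'h/(32m)\ge L$.
- *At most $L^{12}n/Q$ vertices are flagged.* Given $Z_2$, (3) bounds the expected number of dirty test edges by $3qh\cdot q'\cdot4L^4/q\le24L^{11}n/Q$. Now apply (F1).
- *The test set is sparse.* By (3), each vertex meets at most $9L^4$ edges of $Z_2$. Given $Z_2$, edges thus enter $\mathcal T_j$ independently with probability at most $9L^4q'$. By (4), each $u\in\mathcal U$ has at most $18q'\tau+L\le L^{11}$ test edges.

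**Step 3: Delete a container.** Let $H''$ consist of the edges of $H'$ whose $\mathcal U$-end is still unflagged. Take a fresh sample $S$. Choose the container $C$ of Lemma 3 that minimizes $|(H''\setminus C)\cap S|$, and delete it. This removes at most $nk/L^3$ edges.

Some container leaves at most $h/16$ edges of $H''$, so the minimum is at most $qh/8+L$. Apply (F1) with $x=2mL$, together with a union bound over $\mathcal C$. The chosen container then satisfies
$$\tfrac q2|H''\setminus C|-2mL\le qh/8+L.$$
Hence $|H_{j+1}|\le h/4+6mL/q\le h/2$, as required.

**Evaluating the flags.** Each step needs to know which bad edges of a fresh sample $S$ have survived so far. We read $S$ and replay the stages in order. On reaching the test of stage $j$, we hold $H'\cap S$ for that stage. We read the edges of $\mathcal T_j$ at the $\mathcal U$-ends of these edges, and discard the edges whose end is flagged.

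Each $u$ takes part in at most $L^{11}$ of these reads. By (4), each $v\in\mathcal V$ is adjacent to at most $9\tau$ of the vertices being tested. The coins of stage $j$ are independent of $S$, $H'$ and $Z_2$. So $v$ takes part in at most
$$2\cdot9\tau\cdot9L^4q'+L\le L^{15}$$
reads. By (F2), one test of one sample costs at most $L^{15}$ probes. All tests together cost at most $3L^{17}\le3LQ$ probes.

**Parts 1 and 2.** When the stages end, fewer than $mL^2/q\le2L^7n/Q$ remaining bad edges have an unflagged $\mathcal U$-end. At most $L^{13}n/Q$ vertices are flagged. The remaining bad edges therefore touch at most $L^{14}n/Q$ vertices of $\mathcal U$. We run the stages once with $\mathcal U$ the item side. We then clear the flags and run them on the remaining graph with $\mathcal U$ the user side.

**Part 3.** In the first run, whenever $q'\le\gamma$, read all of $\mathcal T_j$. By its sparsity and (F1), it is a bulk set. Its flagged vertices are then known, and we delete them at the end of the stage. There are at most $L^{12}n/Q\le n/L^3$ of them.

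Since $q'$ increases, these stages come first, and no flagged vertex remains after them. The total number of remaining bad edges is then less than $mL^2/(q\gamma)\le2L^7n/(\gamma Q)$.

In all, we delete at most $(10+16L)nk/L^3\le17nk/L^2$ edges. We use at most $(2+6L)3Q+6LQ\le L^2Q$ probes. ∎

## C PROOFS FOR ALLOCATION AND PRICING

### C.1 Consequences of Accuracy

**Lemma 4.** If $\widehat\Theta$ is $\epsilon$-accurate, then:

1. $\mathrm{gap}(X)\le n\epsilon/2$ implies $\widehat{\mathrm{gap}}(X)\le n\epsilon$;
2. $\widehat{\mathrm{gap}}(X)\le9n\epsilon$ implies $\mathrm{gap}(X)\le13n\epsilon$;
3. the posted prices satisfy $g(p;\Theta^*)\le\mathrm{OPT}(\Theta^*)+3\omega n\epsilon$.

*Proof.* Let $X^*$ be an optimal allocation. If $\mathrm{gap}(X)>n\epsilon$, apply Definition 3(a) to $\theta X+(1-\theta)X^*$ with $\theta=n\epsilon/\mathrm{gap}(X)$. Thus every $X\in\mathcal P$ satisfies
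$$\langle X,|\widehat\Theta-\Theta^*|\rangle\le\tfrac14\max\{n\epsilon,\mathrm{gap}(X)\}.$$
It follows that $|\mathrm{OPT}(\widehat\Theta)-\mathrm{OPT}(\Theta^*)|\le n\epsilon/4$, and hence
$$|\widehat{\mathrm{gap}}(X)-\mathrm{gap}(X)|\le\tfrac14n\epsilon+\tfrac14\max\{n\epsilon,\mathrm{gap}(X)\}.$$
This proves parts 1 and 2. For part 3, note that
$$\Theta^*_{ui}-p_i\le\widehat\Theta_{ui}-\bar p_i+(\Theta^*_{ui}-\widehat\Theta_{ui}-\omega\epsilon)_+.$$
Definition 3(b) then gives $g(p;\Theta^*)\le g(\bar p;\widehat\Theta)+2\omega n\epsilon=\mathrm{OPT}(\widehat\Theta)+2\omega n\epsilon$. ∎

### C.2 Executing Probes in the Market

Let $\bar X\in\mathcal D$, and let $G_0$ be a nonempty set of pairs on which $\bar X_e\ge\beta>0$. Put
$$\mu=\beta|G_0|\le n,\qquad k=\lceil|G_0|/n\rceil,\qquad\rho=\frac{\mu}{Ln}.$$
Split each user or item $w$ into $\mathrm{vol}(w)=\lceil\deg_{G_0}(w)/k\rceil$ copies. This makes $G_0$ a pattern of width $k$.

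Call a user *light* if its row sum in $\bar X$ is at most $d/2$, and *heavy* otherwise. A *wide probe* has at most one edge at each item copy and at most $d$ edges at each user.

**Lemma 5.** There is $G\subseteq G_0$ with $|G|\ge|G_0|/2$ such that, for each probe $S\subseteq G$, some $X\in\mathcal P$ has $X_e\ge\rho$ on $S$ and $\widehat{\mathrm{gap}}(X)\le9n\epsilon$. If all users in $G_0$ are light, the same holds for wide probes.

*Proof.* Linear programming duality gives $\sigma_u,\pi_i\ge0$ such that $c_{ui}=\sigma_u+\pi_i-\widehat\Theta_{ui}\ge0$ and
$$\widehat{\mathrm{gap}}(X)=\sum_ec_eX_e+\sum_u\sigma_u\big(d-(X\mathbb 1)_u\big)+\sum_i\pi_i\big(1-(X^{\mathrm T}\mathbb 1)_i\big).\tag{5}$$
Remove the edges with $c_e>4n\epsilon/\mu$. By (5) at $\bar X$, they form at most a quarter of $G_0$.

Put $\varphi=|G_0|/(Ln)$, so that $\rho=\beta\varphi$. Start with all users and items of $G_0$ in one part. Whenever a part has a bipartition $(W,W')$ crossed by fewer than $\varphi\min(\mathrm{vol}\,W,\mathrm{vol}\,W')$ remaining edges, remove those edges and split the part. Charge $\varphi$ to each copy on the side of smaller volume. A copy is charged at most $\log_2(4n)$ times, so at most $4n\varphi\log_2(4n)\le|G_0|/4$ edges are removed. Let $G$ be what remains.

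*Probes.* Give user $u$ the supply $\rho\deg_S(u)$ and item $i$ the demand $\rho\deg_S(i)$. These balance within each part. For a bipartition $(W,W')$ of a part, the net supply of $W$ is at most $\rho$ times the number of crossing edges of $S$. This is at most $\rho\min(\mathrm{vol}\,W,\mathrm{vol}\,W')$, which is at most $\beta$ times the number of crossing edges of $G$.

By (F4), the supplies are routed by a flow $f$ on $G$, signed from users to items, with $|f_e|\le\beta$. Let $X=\bar X+\rho\mathbb 1_S-f$. This matrix is at least $\rho\mathbb 1_S$ and has the row and column sums of $\bar X$. Since $\rho|S|\le2n\rho\le\mu$, (5) gives
$$\widehat{\mathrm{gap}}(X)\le n\epsilon+\frac{4n\epsilon}{\mu}\big(\rho|S|+\beta|G|\big)\le9n\epsilon.$$

*Wide probes.* Every item $i$ that meets $G$ has $\deg_{G_0}(i)\ge\varphi\,\mathrm{vol}(i)$. If $\mathrm{vol}(i)=1$, this follows from the cut condition. Otherwise $\deg_{G_0}(i)\ge k\,\mathrm{vol}(i)/2$, and $\varphi\le k/L$.

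We can therefore remove mass $\rho\deg_S(i)$ from $\bar X$ on the $G_0$-edges at each item $i$, and then add $\rho\mathbb 1_S$. Column sums are unchanged. Each affected row sum is at most $d/2+\rho d\le d$. The first sum in (5) grows by at most $4n\epsilon$. The second grows by at most
$$\sum_{u\text{ light}}\sigma_u(\bar X\mathbb 1)_u\le\sum_u\sigma_u\big(d-(\bar X\mathbb 1)_u\big)\le n\epsilon.\qquad∎$$

To read an $s$-table on a probe or wide probe when $s<1$, put $\kappa=\lceil L/s^2\rceil$. Play independent allocations with mean $X$ for
$$\lceil4\kappa/\rho\rceil\le\frac{9L^2n}{\mu s^2}\tag{6}$$
rounds. By (F1), each edge of the probe is observed at least $\kappa$ times w.h.p. When $e$ is first read, let $y_e$ be the mean of its first $\kappa$ such observations.

By Assumption 1, we may regard all the $y_e$ as drawn in advance, independently of the sieve's randomness. They form an $s$-table except with probability $2n^2e^{-L/8}$. When $s\ge1$, the constant $1/2$ is an $s$-table and no rounds are needed.

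### C.3 Proof of Lemma 2

**Choosing the class.** In a pass, let $\bar X$ maximize $\sum_{e\in F}\log X_e$ over $\mathcal D$. By Lemma 4(1), $\mathcal D$ contains the positive matrix $(1-\epsilon/4)X^*+\epsilon/(4n)$. First-order optimality gives
$$\sum_{e\in F}X_e/\bar X_e\le|F|\qquad\text{for all }X\in\mathcal D.$$
In particular, $\bar X_e\ge\epsilon/(4n^3)$ on $F$.

Classify the pairs of $F$ by the dyadic interval $[\beta,2\beta)$ containing $\bar X_e$, and by whether their user is light. There are at most $L/2$ classes. Let $G_0$ be the largest, and apply Lemma 5 to obtain $G$. Since $|G_0|\ge2|F|/L$,
$$\sum_{e\in G_0}X_e\le2\beta|F|\le L\mu\qquad\text{for all }X\in\mathcal D.\tag{7}$$

**Sieving.** For levels $l=0,1,\dots$, set
$$s_l=2^l\frac{n\epsilon}{L^6\mu},\qquad Q_l=4^l\frac{L^{16}\lambda^2n}{\mu},\qquad\gamma_l=\min\Big\{1,\frac{dQ_l}{n}\Big\}.$$
Then $s_l\ge1/T$ and $Q_l\ge L^{16}$. While $Q_l<k$, apply Lemma 1 to $G$ with these parameters and a fresh table. Denote the results by $\widetilde\Theta^l$, $\widetilde G_l$ and $H^l$.

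At the first level with $Q_l\ge k$, read all of $G$ with $k$ probes and stop. At that level, let $\widetilde\Theta^l=y$ and $\widetilde G_l=G$, so that $H^l=\emptyset$. There are at most $L/9$ levels.

The surviving pairs are $G^*=\bigcap_l\widetilde G_l$. If any level uses the sieve, then $k\ge2$ and so $nk\le2|G_0|$. In all cases $|G^*|\ge|G_0|/4\ge|F|/(2L)$. A phase therefore has at most $L^2$ passes.

**Duration.** Consider a bulk set at level $l$.

- If the users are light, each has at most $2L^5dQ_l$ edges in it. Divide these evenly into $d$ groups and apply (F2). The set is a union of at most $4L^5Q_l$ wide probes.
- If the users are heavy, there are at most $2n/d$ of them, so $k\le3n/d$. Each copy has at most $4L^5Q_l$ edges in the set, which is thus a union of that many probes.

A level therefore uses at most $L^7Q_l$ probes of either kind. By (6), it takes at most $9L^{37}\lambda^2/\epsilon^2$ rounds. Summing over levels and passes gives the stated duration. Lemmas 5 and 4(2) give the stated bound on the gap.

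**Merging the levels.** For $e\in G^*$, consider the intervals $[\widetilde\Theta^l_e-Ks_l,\ \widetilde\Theta^l_e+Ks_l]$. Take the least $l$ such that the intervals of index at least $l$ have a common point $z$. The new estimate $\widehat\Theta'_e$ is $z+2Ks_0$, clipped to $[0,1]$.

If $e$ lies in no $H^l$, every interval contains $\Theta^*_e$, and so $0\le\widehat\Theta'_e-\Theta^*_e\le4Ks_0$. Otherwise let $l$ be the largest index with $e\in H^l$. Both $z$ and $\Theta^*_e$ lie in interval $l+1$, so $|z-\Theta^*_e|\le4Ks_l$. In either case,
$$|\widehat\Theta'_e-\Theta^*_e|\le4Ks_0+4K\sum_ls_l\mathbb 1\{e\in H^l\},\tag{8}$$
$$\Theta^*_e-\widehat\Theta'_e\le4K\max_ls_l\mathbb 1\{e\in H^l\}.\tag{9}$$
Since $8K\le L^2$, we also have
$$4K\sum_ls_l\frac{L^{14}n}{Q_l}\le\frac{\mu s_0}{\lambda^2}=\frac{n\epsilon}{L^6\lambda^2}.\tag{10}$$

**Property (a).** Let $\mathrm{gap}(X)\le n\epsilon/2$, so that $X\in\mathcal D$. Lemma 1(1) and the unit capacities give $\sum_{e\in H^l}X_e\le L^{14}n/Q_l$. By (7), (8) and (10),
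$$\sum_{e\in G^*}X_e|\widehat\Theta'_e-\Theta^*_e|\le(4KL+1)\mu s_0\le n\epsilon/L^3.$$
The sum over all passes is at most $n\epsilon/8$, as required.

**Property (b).** By (9), only levels with $4Ks_l>\omega\epsilon/2$ contribute to $(\Theta^*-\widehat\Theta'-\omega\epsilon/2)_+$. Such a level has $2^l\ge\omega\mu/n$, and hence
$$Q_l\ge2^lQ_0\ge\omega\lambda^2=\Gamma.$$
Parts 2 and 3 of Lemma 1 now give
$$\|\mathbb 1_{H^l}\|_{(d)}\le\frac{L^{14}n}{Q_l}\min\Big\{d,\ \max\Big(1,\frac n{d\Gamma}\Big)\Big\}\le\Gamma\,\frac{L^{14}n}{Q_l}.$$
By (10), one pass contributes at most $\omega n\epsilon/L^6$ to the norm. All passes together contribute at most $\omega n\epsilon/2$. ∎

### C.4 Proof of Theorem 1

If a step cannot be carried out, the policy thereafter allocates nothing and posts zero prices. There are at most $L$ phases, so for large $C_0$ the probability of any failure is at most $(nT)^{-2}$. Prices never exceed $1+4\omega$, so each loss is at most $6n^2$ per round. Failures thus add at most 6 to either expectation.

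Suppose nothing fails, and let $\epsilon_t$ be the value of $\epsilon$ in round $t$. Summing the durations in Lemma 2 gives $\epsilon_t\le2L^{20}\lambda/\sqrt t$. This also holds after the last phase, when $\epsilon_t<L^6/T$.

Both losses are affine in the allocation, so we may replace $X_t$ by its conditional mean. By Lemmas 2 and 4 and by (1), round $t$ contributes at most $13n\epsilon_t$ to the regret and $16\omega n\epsilon_t$ to the instability. Sum over $t$, and use $\omega\lambda=\Gamma/\lambda$. ∎

## D PROOFS FOR THE LOWER BOUNDS

We prove Theorem 2 by averaging over random instances with unit-variance Gaussian rewards. Each instance has the form $\Theta^*_{ui}=x_u+z_ub_i$ with $|b_i|\le1$ and $x_u^2+z_u^2\le1/2$. It satisfies Assumption 2 with $f_u=\sqrt2(x_u,z_u)$ and $\phi_i=(1,b_i)/\sqrt2$.

### D.1 The Baseline Rate

Put $\delta=1/(8\sqrt T)$. Form $\lfloor n/2\rfloor\ge n/3$ pairs of items, with $b_{2j}=-b_{2j-1}$ an independent uniform sign for each $j$. A leftover item has $b_i=0$. Let $\Theta^*_{ui}=\frac12+\delta a_ub_i$ for known signs $a_u$.

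A pair of items yields at most $2T$ observations. By (F5), the divergence between the two values of $b_{2j}$ is at most $4\delta^2T=1/16$. Any guess of $b_{2j}$ is therefore wrong with probability at least $0.4$.

*Regret.* Take at least $\lfloor n/2\rfloor$ users of each sign. The optimum then gives every item to a user who values it most. The sign of the holder of item $2j$ is a guess of $b_{2j}$, with an arbitrary guess if the item is unsold. A wrong guess costs at least $2\delta$. Thus
$$\mathsf W\ge2\delta\cdot0.4\,nT/3=n\sqrt T/30.$$

*Instability.* Take all $a_u=1$. Put $v_i=\frac12+\delta b_i-p_i$ and $v^*=\max(0,\max_iv_i)$. Every user can obtain surplus $v^*$, so
$$\mathcal S(X,p)\ge\sum_{i\text{ sold}}(v^*-v_i)\ge\sum_{j:\text{ both sold}}|v_{2j}-v_{2j-1}|.$$
The $j$th term is at least $2\delta$ when the sign of $p_{2j}-p_{2j-1}$ is a wrong guess of $b_{2j}$. Each unsold item costs at least $3/8$ in regret. If $\mathsf W\le nT/40$, it follows that
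$$\mathsf I\ge2\delta\,(0.4\,nT/3-8\mathsf W/3)\ge n\sqrt T/60.$$

Let $d_0$ be a large absolute constant. Since $\lambda\ge1/30$, this proves Theorem 2 when $\min(d,n/d)<d_0$.

### D.2 The Hidden Niche

Now assume $d\ge d_0$ and $n/d\ge d_0$. With $c_1=2^{-12}$, put
$$s=c_1\min\Big\{1,\ \frac{(n/d)^{1/4}}{\sqrt T},\ \max\Big(\sqrt{\frac dT},\frac{nd}{\mathsf W}\Big)\Big\}.$$
It suffices to prove $\mathsf I\ge snT/136$.

There are $\lceil n/2\rceil$ *incumbents*, who value every item at $\frac12+s$. The other users are *outsiders*. Independently, put each outsider in a set $A$ with probability $1/d$, and each item in a set $B$ with probability $d/(4n)$. An outsider $u$ has
$$\Theta^*_{ui}=\tfrac12+2s\,\mathbb 1\{u\in A,\ i\in B\}.$$

Let $N_{ui}$ count the allocations of $(u,i)$, and let $N_u=\sum_iN_{ui}$. With sums over $u$ restricted to outsiders, define
$$Y=\mathbb E\sum_{u\notin A}N_u,\qquad Z=\mathbb E\sum_{u\in A}N_u.$$
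The incumbents can absorb all items. Moving an item to them gains $s$ if it was held by an outsider not in $A$, and at least $1/2$ if it was unsold. Hence $Y\le\min(nT,\mathsf W/s)$, and the expected number of unsold items over all rounds is at most $2\mathsf W$. The choice of $s$ gives
$$s^2Y\le c_1nd,\qquad ds^4T^2\le c_1^4n.\tag{11}$$

**Niche users are rarely served.** Let $D_u$ be the divergence from the law of the history given $u\notin A$ to its law given $u\in A$. By (F5),
$$D_u\le2s^2\,\mathbb E\Big[\sum_{i\in B}N_{ui}\,\Big|\,u\notin A\Big]\le4s^2\,\mathbb E\sum_{i\in B}N_{ui}.$$
Each item is sold at most $T$ times and $\mathbb E|B|=d/4$, so $\sum_uD_u\le s^2dT$. Applying (2) to $N_u/(dT)$ gives
$$Z=\frac1d\sum_u\mathbb E[N_u\mid u\in A]\le\frac2d\sum_u\big(\mathbb E[N_u\mid u\notin A]+dT\,D_u\big)\le\frac{4Y}d+2s^2dT^2.\tag{12}$$
In particular, $Z\le4nT/d+2c_1^2\sqrt{nd}\,T\le nT/64$.

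**Niche items stay hidden.** Let $D'_i$ be the divergence from the law given $i\notin B$ to the law given $i\in B$. The same use of (F5), followed by (12) and (11), gives
$$\sum_iD'_i\le4s^2Z\le24c_1n.$$
By Pinsker's and Jensen's inequalities, the corresponding total variation distances sum to at most $n\sqrt{12c_1}\le n/16$.

Let $J_t$ be the set of items priced at most $\frac12+\frac32s$ in round $t$. Then
$$\mathbb E|J_t\cap B|=\frac d{4n}\sum_i\mathbb P(i\in J_t\mid i\in B)\ge\frac d{4n}\Big(\mathbb E|J_t|-\frac n{16}\Big).$$

Let $\mathcal E$ be the event that $|A|\ge n/(4d)$ and $|B|\le d$. For large $d_0$, Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le64^{-2}$. Since $\mathbb E|B|^2\le d^2$, the Cauchy–Schwarz inequality gives $\mathbb E[|B|\mathbb 1_{\mathcal E^c}]\le d/64$. Therefore
$$\mathbb E\big[|A|\min(d,|J_t\cap B|)\big]\ge\frac n{4d}\Big(\mathbb E|J_t\cap B|-\frac d{64}\Big)\ge\frac1{16}\Big(\mathbb E|J_t|-\frac n8\Big).\tag{13}$$

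**Low and high prices both cause instability.** A user in $A$ who holds $x$ items can add at least $\min(d,|J_t\cap B|)-x$ further items from $J_t\cap B$. Each brings a surplus of at least $s/2$. Summing over users and rounds and using (13),
$$\frac2s\,\mathsf I\ge\frac1{16}\Big(\sum_t\mathbb E|J_t|-\frac{nT}8\Big)-Z.\tag{14}$$
The holder of a sold item outside $J_t\cup B$ gains at least $s/2$ by dropping it. Hence
$$\frac2s\,\mathsf I\ge nT-\sum_t\mathbb E|J_t|-\frac{dT}4-2\mathsf W.\tag{15}$$
Adding (15) to 16 times (14) eliminates the prices:
$$\frac{34}s\,\mathsf I\ge nT\Big(1-\frac18-\frac14-\frac14-\frac1{20}\Big)\ge\frac{nT}4.$$
Thus $\mathsf I\ge snT/136$, which proves Theorem 2. ∎
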